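# The Optimal Competitive Ratio of Fractional Bipartite Matching over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bipartite Matching over Time (BMT), a model of appointment scheduling, unit jobs arrive online with sets of feasible time slots. An accepted job may be reassigned until its slot has passed. Abels, Anapolska and Büsing showed that the best deterministic competitive ratio is $2/3$.

We determine the optimal ratio of the fractional problem when the number of reassignments is unrestricted. It equals $\Gamma=f(1)\approx0.7813$, where $f$ solves $xf'(x)=f(x)-f(xe^{-1/x})$ with $f(0)=0$ and $f'(0)=1$. In particular, no randomized algorithm for BMT is better than $\Gamma$-competitive.

We also show that randomized algorithms assigning whole jobs come arbitrarily close to $\Gamma$ if every feasible set is a union of sufficiently long intervals. This covers the case in which patients name arbitrary sets of days and each day offers many appointments.

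## 1 Introduction

Suppose that patients call a clinic and list the times at which they can come. Each caller must be accepted or turned away immediately. The clinic may move future appointments to make room for later callers, but it cannot revise the past. It therefore has to decide whom to treat today without knowing which of the coming days will be in demand.

Abels, Anapolska and Büsing [1] formalized this process as *Bipartite Matching over Time* (BMT). If every patient lists a single interval, they obtain a maximum matching online. For arbitrary feasible sets, they prove that the best deterministic competitive ratio is $2/3$.

Their upper bound comes from an instance with three jobs, in which the adversary sees which of two jobs received one slot. It does not tell us how much is lost when the algorithm can hedge, either by randomizing or by sharing a large daily capacity among groups of patients. In classical online matching, hedging raises the ratio from $1/2$ to $1-1/e$, and the latter is the central constant of the area. In this work, we find the corresponding constant for matching over time, in the fractional and the large-capacity settings.

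### 1.1 Related work

For online bipartite matching without reassignments, Karp, Vazirani and Vazirani [11] proved that $1-1/e$ is the optimal randomized ratio. The same value is optimal for fractional matching and in the limit of large capacities [10, 12]. Feng et al. [8] show that interval constraints do not improve it. If reassignments are allowed and nothing becomes fixed, a maximum matching on $n$ jobs can be maintained with $O(n\log^2n)$ reassignments [4].

Before [1], Riedel [13] studied *online request server matching*, which is BMT without the obligation to answer requests on arrival. He obtained the tight deterministic ratio $2/3$ for that problem. Berenbrink, Riedel and Scheideler [3] consider requests with two eligible resources and a deadline.

Riedel's problem is a special case of fully online matching [9], for which a $0.6$-competitive fractional algorithm is known [15]. For two-sided vertex arrivals, Tang [14] recently proved that the fractional ratio of about $0.526$ due to Wang and Wong [16] is optimal. Upper bounds for these models do not transfer to BMT, where a job reveals all its future options on arrival.

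For randomized and fractional BMT, these works give the lower bound $2/3$. Choosing the last job of the three-job instance in [1] at random gives the upper bound $5/6$. We know of no better published bounds.

### 1.2 Our contribution

Let $\varphi(x)=xe^{-1/x}$ and $\varphi(0)=0$. Let $f$ be the solution on $[0,1]$ of

$$xf'(x)=f(x)-f(\varphi(x)),\qquad f(0)=0,\quad f'(0)=1,\tag{1}$$

and set $\Gamma=f(1)\approx0.7813$. We call the maximal intervals of a feasible set its *windows*.

**Theorem 1.** *With no limit on the number of reassignments, the following holds.*

1. *Fractional BMT admits a $\Gamma$-competitive algorithm. For every fixed $\varepsilon>0$, the ratio $\Gamma-\varepsilon$ is attained in polynomial time.*
2. *No fractional and no randomized algorithm for BMT has a ratio greater than $\Gamma$. For every $L$, this holds even if all windows have length at least $L$.*
3. *For every $\varepsilon>0$, there are an $L$ and a randomized algorithm for BMT that is $(\Gamma-\varepsilon)$-competitive on all instances whose windows have length at least $L$.*

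Part 1 rests on a new algorithm, Reserve (Sec. 2). Each job holds a reservation on more future capacity than it needs, and it uses the reservation early only when other jobs compete for it. For part 2, we build instances on a tree whose arrivals are driven by a random walk (Sec. 3). Part 3 follows by rounding (Sec. 4). Table 1 gives an overview.

We do not determine whether randomized algorithms attain $\Gamma$ when windows may be short, and we do not bound the number of reassignments.

| | no reassignments | BMT |
|---|---|---|
| deterministic | $1/2$ | $2/3$ [1] |
| fractional | $1-1/e$ | $\boldsymbol\Gamma$ |
| randomized, window length $\to\infty$ | $1-1/e$ | $\boldsymbol\Gamma$ |
| randomized, arbitrary windows | $1-1/e$ | **at most** $\boldsymbol\Gamma$ |

*Table 1: Optimal competitive ratios. The bold entries are proved here.*

We use several known ideas. Splitting the value of a match between its endpoints is the primal-dual method of [5, 7]. Conflicts between reservations are resolved as in the ascending auction of Demange, Gale and Sotomayor [6]. Our random walk is a martingale stopped at a barrier that follows its running extremum, an idea of Azéma and Yor [2]. The closed sets in Lemma 2 generalize the closed intervals of [1].

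### 1.3 Problem definition and preliminaries

There is one slot for each time $t\in\{1,2,\dots\}$. Each job $j$ has an arrival time $a_j\in\mathbb N_0$ and a finite nonempty set $S_j$ of feasible slots, all later than $a_j$. Jobs are revealed one at a time, with non-decreasing arrival times.

When $j$ is revealed, the slots $t\le a_j$ are *fixed*, and the algorithm must accept or reject $j$. It may rearrange the jobs on the other slots, but every accepted job must keep a feasible slot of its own. Let OPT be the size of a maximum matching between jobs and feasible slots. An algorithm is *$\gamma$-competitive* if, on every instance, it accepts at least $\gamma\cdot\mathrm{OPT}$ jobs in expectation.

A *fractional* algorithm maintains values $\xi_{jt}\ge0$ for $t\in S_j$, with sum at most $1$ at each job and each slot. The accepted fraction $\sum_t\xi_{jt}$ is chosen when $j$ arrives and never changes. Values on fixed slots never change either. Taking expectations turns a randomized algorithm into a deterministic fractional one with the same ratio.

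A *deferred* algorithm makes no promises on arrival. It only decides how to use each slot $t$, integrally or fractionally, knowing the jobs with $a_j<t$. Every algorithm for BMT is also a deferred algorithm. The next lemma gives the converse.

**Lemma 2.** *Every deferred algorithm that assigns whole jobs, deterministic or randomized, can be turned into a BMT algorithm of the same kind whose matching is never smaller. The same holds for fractional algorithms whose values are multiples of $1/M$ for a fixed $M$. The transformation preserves polynomial running time.*

*Proof.* Let $A$ be the deferred algorithm, with its random bits fixed. Algorithm $B$ keeps the set $P$ of accepted, non-fixed jobs matched to non-fixed slots. It accepts a new job whenever that job can be matched together with $P$.

Call $X\subseteq P$ *closed* if its jobs have exactly $|X|$ feasible non-fixed slots in total, and call these slots closed too. Just before slot $t$ becomes fixed, $B$ acts as follows.

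- If $t$ is closed, then it is occupied, and $B$ leaves it unchanged.
- Otherwise, by Hall's theorem, $P$ has a matching that avoids $t$, and $B$ switches to it. If $A$ assigns a job of $P$ to $t$, then $B$ moves this job to $t$.

Every matching of $P$ maps a closed set onto its slots. Hence a closed slot stays closed until it becomes fixed.

We claim that $B$ fills every slot that $A$ fills. Suppose that $A$ assigns $j$ to a slot $t$ that is not closed. It suffices to show that $j\in P$. If $j$ had been rejected, then all of $S_j$ would have been closed, by Hall's theorem. If $j$ had been fixed in a closed slot, it would have belonged to a closed set, and again $t$ would be closed. If $j$ had been fixed in a slot that was not closed, then $A$ would have used $j$ twice. This proves the claim.

It is enough to reassign at arrivals. After each arrival, $B$ publishes the final assignment that would result if no further job came. This assignment contains all accepted jobs and agrees with the actual run on all slots up to the next arrival time.

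For the fractional statement, split every job and every slot into $M$ copies. ∎

We now collect the analytic facts that both bounds need.

**Lemma 3.** *Equation (1) has a unique solution $f\in C^1[0,1]$. It is concave, smooth on $(0,1]$, and satisfies $0.4\le f'\le1$.*

*Proof.* For $u(x)=f(x)/x$, equation (1) is equivalent to $u=1-\mathcal Au$, where

$$(\mathcal Au)(x)=\int_0^x\frac{e^{-1/w}}{w}\,u(\varphi(w))\,dw .$$

The operator $\mathcal A$ on $C[0,1]$ is positive and has norm $\int_1^\infty e^{-w}w^{-1}dw<0.22$. So $u=\sum_{i\ge0}(-\mathcal A)^i1$ is the unique solution. The series alternates with pointwise decreasing terms, which gives $0.78\le u\le1$. Thus $f'(x)=u(x)-e^{-1/x}u(\varphi(x))$ lies in $[0.4,1]$ and tends to $1$ as $x\to0$.

Smoothness follows from (1) by induction. Differentiating (1) gives $xf''(x)=-f'(\varphi(x))\varphi'(x)<0$. ∎

Numerically, the series reads $\Gamma=1-0.219384+0.000705-\dots\approx0.78132$.

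For $x\in(0,1]$ and $y\in[0,1]$, define

$$T(x,y)=xe^{-y/x},\qquad p(x,y)=\frac{f(x)-f(T(x,y))}{x},$$

$$\Lambda(x,y)=\Big(1+\frac yx\Big)f(x)-y-\int_{T(x,y)}^x\frac{f(w)}w\,dw .$$

**Lemma 4.** *We have $0\le p(x,y)\le f'(x)$ and*

$$\partial_xT=\frac Tx\Big(1+\frac yx\Big),\quad \partial_yT=-\frac Tx,\quad \partial_x\Lambda=\Big(1+\frac yx\Big)(f'(x)-p),\quad \partial_y\Lambda=p-1.$$

*Moreover, $\Lambda(x,0)=f(x)$ and $\Lambda(x,1)=0$.*

*Proof.* Since $\varphi(x)\le T\le x$, the bounds on $p$ follow from (1). The derivatives and the value $\Lambda(x,0)$ are direct computations. By (1), $p(x,1)=f'(x)$, so $\Lambda(x,1)$ is constant in $x$. Its limit as $x\to0$ is $f'(0)-1=0$. ∎

## 2 Reserving future capacity: Reserve

Reserve is a deferred fractional algorithm. Consider a job of which a fraction $y$ is still unplaced, and suppose that its emptiest feasible slots have a free fraction $x$. The job reserves $1+y/x$ such slots. When reservations conflict, the competing jobs fill their reserved slots evenly, which leaves $T(x,y)$ unchanged. Capacity that is about to become fixed goes to the job with the smallest $T(x,y)$.

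We now give a discrete version of this process. Fix a rational $\varepsilon\in(0,1)$ and an integer $K$ such that $\varepsilon K\ge2$ is an integer. Each slot consists of $K$ *strips* with $K$ *cells* each. Each job consists of $K^2$ *units*, and a cell holds one unit. The *height* of a strip is its number of empty cells. A strip is *available* until the algorithm withdraws it.

For a job $j$, let $R_j$ be its number of unplaced units. Let $h_j$ be the largest height of an available strip in $S_j$, and call the available strips in $S_j$ of this height the *top strips* of $j$. Set

$$x_j=h_j/K,\qquad y_j=R_j/K^2,\qquad T_j=T(x_j,y_j),\qquad d_j=K+\lfloor R_j/h_j\rfloor .$$

Reservations obey three rules.

- A job is *active* from its arrival until $h_j\le\varepsilon K$ or $R_j<2K$. It then *retires* for good and releases its reservations.
- Each strip is reserved by at most one job, its *holder*.
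- An active job holds at most $d_j$ strips and releases any surplus at once. It is *short* if it holds fewer than $d_j$.

Reachability in Algorithm 1 refers to the digraph with arcs from each active job to its top strips and from each reserved strip to its holder.

**Algorithm 1: Reserve**

```
for t = 1, 2, ...
    for each job j with a_j = t − 1, in order: reveal j and call Repair(j)
    for each strip σ of slot t:
        withdraw σ and cancel its reservation
        while σ has an empty cell and some active job j has t ∈ S_j:
            place in σ one unit of such a job with smallest T_j    (sale)
        if σ had a holder i: Repair(i)

Repair(j):
    while j is active and short:
        let X and Y be the jobs and strips reachable from j (so j ∈ X)
        if Y contains an unreserved strip:
            take a shortest path to it, and give each strip
            on the path to the job that precedes it                (shift)
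        else:
            place in every strip of Y one unit of its holder       (lowering)
```

**Lemma 5.** *Reserve is well defined and has the following properties.*

1. *Every reserved strip is a top strip of its holder.*
2. *At most one job is short. It is either a new job during its first call of Repair, or the former holder of the strip last withdrawn. In the second case, it lacks only one strip.*
3. *The value $h_j$ of an active job changes only in a lowering with $j\in X$, where it drops by one. Available strips have height at least $\varepsilon K$.*
4. *Every call of Repair terminates, and every job retires.*

*Proof.* We use induction over the operations. Just before a strip is withdrawn, no job is short. Every active job then holds at least $K\ge2$ top strips, so the withdrawal does not change $h_j$, and only the holder loses a strip. A sale increases no $d_j$. A shift gives the short job one more top strip and keeps all other counts.

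Now consider a lowering. By property 1, all strips of $Y$ have the same height $h>\varepsilon K$, and $h_i=h$ for all $i\in X$. The set $Y$ contains all top strips of the jobs in $X$. Hence their values $h_i$ drop to $h-1$, and their reserved strips remain top strips. An active job outside $X$ is not short and holds no strip of $Y$, so it is unaffected.

A job $i\in X$ places $r\le d_i$ units. This is possible because $d_i\le K+R_i/2\le R_i$. If $i$ lacks at most one strip, then $r\ge d_i-1\ge R_i/h$. Therefore $(R_i-r)/(h-1)\le R_i/h$, and $d_i$ does not increase. This proves properties 1–3.

A call of Repair makes at most $K$ lowerings and at most $K^2$ consecutive shifts. Finally, an active job holds at least two available strips before every withdrawal, so it retires before its last feasible strip is withdrawn. ∎

Only slots that occur in feasible sets need to be processed. For fixed $K$, the running time is thus polynomial in $\sum_j|S_j|$.

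### 2.1 Matching size under Reserve

In this subsection, the constants in $O(\cdot)$ depend only on $\varepsilon$. All pairs $(x_j,y_j)$ lie in $[\varepsilon,1]\times[0,1]$, where $T$ and $\Lambda$ have bounded second derivatives.

We give each placed unit of a job $j$ a *price* in $[0,1]$. The price is $f'(x_j)$ in a lowering and $p(x_j,y_j)$ in a sale, both evaluated just before the operation. The strip receives the price and the job receives one minus the price, each multiplied by $1/K^2$. Let $\alpha_j$ and $\beta_\sigma$ be the totals received by job $j$ and strip $\sigma$. The size of the fractional matching is then $\sum_j\alpha_j+\sum_\sigma\beta_\sigma$.

Let $x_j^*$ be the value of $x_j$ when $j$ retires.

**Lemma 6.** *Every job $j$ satisfies $\alpha_j\ge f(x_j^*)-\varepsilon-O(1/K)$. At every sale that takes place while $j$ is active, $T_j\le x_j^*+O(1/K)$.*

*Proof.* We first show that $\alpha_j\ge\Lambda(x_j,y_j)-O(1/K)$ holds up to and including the moment of retirement. On arrival, $\alpha_j=0=\Lambda(x_j,1)$.

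A sale to $j$ raises $\alpha_j$ by $(1-p)/K^2$. By Lemma 4, it raises $\Lambda$ by the same amount up to $O(1/K^4)$. There are at most $K^2$ such sales.

Suppose that $j\in X$ places $\rho K$ units in a lowering. Write $D=1+y_j/x_j$, so that $\rho\le d_j/K\le D$. The pair $(x_j,y_j)$ changes by $(-1/K,-\rho/K)$. By Lemma 4, the difference $\alpha_j-\Lambda$ changes by

$$\frac{(1-f')\rho+D(f'-p)-(1-p)\rho}{K}+O(K^{-2})=\frac{(f'-p)(D-\rho)}K+O(K^{-2}).$$

The first term on the right is nonnegative, and $j$ takes part in at most $K$ lowerings. This proves the invariant.

If $j$ retires with $y_j<2/K$, the invariant gives $\alpha_j\ge\Lambda(x_j^*,0)-O(1/K)=f(x_j^*)-O(1/K)$. Otherwise $x_j^*=\varepsilon$, and $\alpha_j\ge0\ge f(x_j^*)-\varepsilon$.

For the second claim, consider the time after the first call of Repair for $j$. Sales do not decrease $T_j$. In every lowering, $j$ now lacks at most one strip, so $D-\rho\le2/K$. By Lemma 4, the lowering changes $T_j$ by

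$$-\frac{T_j}{x_j}\cdot\frac{D-\rho}K+O(K^{-2})=O(K^{-2}).$$

Thus $T_j$ decreases by $O(1/K)$ in total, and its final value is at most $x_j^*$. ∎

**Theorem 7.** *Reserve is $(\Gamma-\varepsilon-O(1/K))$-competitive.*

*Proof.* Fix a job $j$, a slot $t\in S_j$ and a strip $\sigma$ of $t$. We show that

$$K\beta_\sigma\ge\Gamma-f(x_j^*)-O(1/K).\tag{2}$$

Let $Kx$ be the height of $\sigma$ when it is withdrawn. Since $f'$ is decreasing and at most $1$, the lowerings contribute

$$\frac1K\sum_{h=Kx+1}^Kf'(h/K)\ \ge\ \Gamma-f(x)-\frac1K\tag{3}$$

to $K\beta_\sigma$. If $j$ has retired by the end of the sales of $\sigma$, then $x\le x_j^*$, because heights never increase and $h_j$ is constant during these sales. In this case (3) implies (2).

Otherwise, $j$ is still active when the sales end, so all $Kx$ remaining cells are sold. Consider a sale to a job $i$. At that moment $x_i\ge x$ and $\varphi(x_i)\le T_i\le T_j$. By (1), for $0<w\le x_i$,

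$$\frac{d}{dw}\,\frac{f(w)-f(T_i)}{w}=\frac{f(T_i)-f(\varphi(w))}{w^2}\ge0 .$$

Together with Lemma 6, this bounds the price of the sale:

$$\frac{f(x_i)-f(T_i)}{x_i}\ \ge\ \frac{f(x)-f(T_i)}x\ \ge\ \frac{f(x)-f(x_j^*)-O(1/K)}x .$$

The $Kx$ sales therefore contribute at least $f(x)-f(x_j^*)-O(1/K)$ to $K\beta_\sigma$. Adding (3) gives (2).

We average (2) over the $K$ strips of $t$ and add the bound on $\alpha_j$ from Lemma 6:

$$\alpha_j+\sum_{\sigma\text{ in }t}\beta_\sigma\ \ge\ \Gamma-\varepsilon-O(1/K).$$

All shares are nonnegative, so summing over the edges of a maximum matching proves the theorem. ∎

**Corollary 8.** *Fractional BMT admits a $\Gamma$-competitive algorithm. Every fixed smaller ratio is attained in polynomial time.*

*Proof.* Theorem 7 and Lemma 2, with $M=K^2$, give polynomial-time fractional BMT algorithms whose ratios tend to $\Gamma$. There are countably many instances, and the outputs on each instance lie in a compact set. Hence a diagonal subsequence converges on every instance. The rules of fractional BMT are linear equations and weak inequalities on the outputs for an instance and its prefixes, so the limit obeys them too. ∎

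## 3 Worst-case instances

The slots of our instances form a tree, with early slots near the root. Each job belongs to a leaf and can use only slots on the path to that leaf. Early slots are thus shared by many leaves. The offline optimum distributes them according to the later arrivals, while an online algorithm cannot tell these leaves apart. We first describe the arrivals along a single path.

### 3.1 Arrivals along one path

Fix $G,m\in\mathbb N$ and set $n=Gm$. Let $1=s_0>s_1>\dots>s_m=\varphi(1)$ be equidistant, and extend the sequence by $s_{i+m}=\varphi(s_i)$. Put $z_i=f(s_i)$ and $\delta=s_n$. The value $\delta\le e^{-G}$ does not depend on $m$.

Consider a Markov chain on states $(k,i)$ with $k\le i\le k+m$, started at $(0,m)$. We call $i$ the *position* and the states $(k,k+m)$ *fresh*. A run ends when $i=k$, in which case it is *light*, or when $k=n$, in which case it is *heavy*. From any other state, the chain makes one of two moves:

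- a *step* to $(k,i-1)$, or
- a *reset* to the fresh state $(k+1,k+1+m)$.

Since $z_{i-1}>z_i>z_{k+1+m}$, there are unique positive probabilities for these moves that make $Z=z_i$ a martingale. Runs have bounded length.

Let $(k,i)$ be non-terminal, let $k\le l\le i$, and write $l^+=\min\{l+1,n\}$. The position decreases only by unit steps. Thus the chain must visit position $l$ or the fresh state $(l^+,l^++m)$, and after the latter it cannot visit $l$. Optional stopping gives

$$\Pr[\text{position $l$ is visited from }(k,i)]=\frac{z_i-z_{l^++m}}{z_l-z_{l^++m}}.\tag{4}$$

For the chain started at $(k,k+m)$, let $q_k$ be the probability of a heavy run, and let $e_k$ be the expected maximum of $Z$. Define

$$V=z_m+q_0+\max_{0\le k\le n}(1-q_k-e_k).$$

**Lemma 9.** *For every $\varepsilon>0$, there are $G$ and $m$ with $V<\Gamma+\varepsilon$.*

*Proof.* Fix $G$, and let the constants in $O(\cdot)$ depend on $G$. Since $0<\varphi'<1$ on $(0,1]$, all gaps $\Delta_l=s_l-s_{l+1}$ are at most $1/m$. For $l<n+m$, equation (1) gives $z_l-z_{l+m}=s_lf'(s_l)$ and

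$$z_l-z_{l+1+m}=(z_l-z_{l+1})+s_{l+1}f'(s_{l+1})=s_lf'(s_{l+1})+O(\Delta_l^2).\tag{5}$$

From the fresh state $(l,l+m)$, the next fresh state is reached unless position $l$ is visited. By (4) and (5),

$$q_k=\prod_{l=k}^{n-1}\frac{z_l-z_{l+m}}{z_l-z_{l+1+m}}=\frac{f'(s_k)}{f'(\delta)}+O(1/m).\tag{6}$$

For $k<n$, we have

$$e_k=z_{k+m}+\sum_{l=k}^{k+m-1}(z_l-z_{l+1})\Pr[\text{position $l$ is visited from }(k,k+m)].$$

Replacing $l^+$ by $l+1$ in (4) affects only the terms with $l\ge n$, and it changes the sum by at most $z_n\le\delta$. By (5), what remains is a Riemann sum up to $O(1/m)$. With $x=s_k$, we obtain $e_k\ge E-\delta-O(1/m)$, where

$$\begin{aligned}E&=f(\varphi(x))+\int_{\varphi(x)}^x\frac{f(\varphi(x))-f(\varphi(w))}{w}\,dw\\&=\frac{f(\varphi(x))}x+f(x)-\int_{\varphi(x)}^x\frac{f(w)}w\,dw\ =\ 1-f'(x).\end{aligned}$$

The second equality uses $f(\varphi(w))=f(w)-wf'(w)$. The third uses $\Lambda(x,1)=0$ and (1).

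Since $f'(\delta)\le1$, equation (6) now gives $1-q_k-e_k\le\delta+O(1/m)$. This also holds for $k=n$, where $q_n=1$. Hence

$$V\le f(\varphi(1))+\frac{f'(1)}{f'(\delta)}+\delta+O(1/m).$$

Let first $m\to\infty$ and then $G\to\infty$. The right-hand side tends to $f(\varphi(1))+f'(1)=\Gamma$. ∎

From now on, we use only that the $z_i$ are strictly decreasing. As $V$ is continuous in them, we may assume that they are rational. Then all transition probabilities are rational.

A *history* is a nonempty initial segment of a run. At each history $H$, we will first release some mass of jobs and then consume some capacity $\kappa(H)$.

**Lemma 10.** *There are nonnegative rational masses and capacities, depending only on the history, and a rule that serves every job at or after its release, with the following properties. The rule may depend on the whole run.*

1. *On every run, the capacities sum to $1$, and the last one is positive.*
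2. *Given that the run starts with $H$, the expected mass served at $H$ is $\kappa(H)$.*
3. *The total released mass $W$ satisfies $\mathbb E[W\cdot\mathbf 1_{\mathrm{light}}]+q_0\le V$.*

*Proof.* Jobs are released only at fresh states. The *record* of a job is the smallest position visited since its release. A job *sets a record* at its release and whenever this minimum drops. We serve each job at the last moment at which it sets a record.

Suppose that a job sets a record at state $(k,i)$. If the state is terminal, this record is its last. Otherwise, it is the last exactly if position $i-1$ is never visited afterwards. By (4), this has a probability $\pi_i$ that does not depend on $k$. We let $\kappa(H)$ be the mass of the jobs that set a record at $H$, multiplied by $1$ or $\pi_i$, respectively. Property 2 then holds for any choice of the masses.

To choose the masses, define the *need* of a unit of mass with record $r$ as

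$$\nu(k,r)=1+\sum_{k<l<r}\pi_l\quad\text{if }r>k,\qquad\nu(k,r)=0\quad\text{otherwise}.$$

This is the capacity it would still consume if only steps followed. After each state with $k<n$, we maintain the invariant

$$\text{consumed capacity}+\text{total need}=1 .$$

At the start, we release the mass that makes this true. A step consumes exactly the amount by which the total need drops. A reset changes no old record and increases no need, so releasing a suitable nonnegative mass restores the invariant.

At the end of a light run, all needs are zero, so the consumed capacity is $1$. At the end of a heavy run, we release a mass equal to the unconsumed capacity, which is then consumed at once.

The total need is positive after every non-terminal state. This is true at the start, and a step to a non-terminal state keeps positive needs positive. After a reset to a non-terminal state, either the new mass is positive or the total need is unchanged. Hence the last capacity of a run is positive, and property 1 follows.

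Properties 1 and 2 give $\mathbb E[W]=1$. Let $\mu_k$ be the mass released at $(k,k+m)$, or $0$ if this state is not reached. Every job is served where $Z$ attains its maximum from the job's release onward. By property 2, the martingale property and property 1, in this order,

$$\mathbb E\sum_k\mu_ke_k=\mathbb E\sum_H\kappa(H)Z(H)=\mathbb E\Big[Z_{\mathrm{end}}\sum_H\kappa(H)\Big]=z_m ,$$

where $H$ ranges over the histories of the run. Therefore

$$\mathbb E[W\cdot\mathbf 1_{\mathrm{light}}]=\mathbb E\sum_k\mu_k(1-q_k)\le z_m+\max_k(1-q_k-e_k),$$

which is property 3. ∎

### 3.2 From one path to a tree

**Theorem 11.** *For every $L$, no deferred fractional algorithm has a ratio greater than $\Gamma$ on instances whose windows have length at least $L$. The same therefore holds for fractional and randomized algorithms for BMT.*

*Proof.* Multiply all masses and capacities in Lemma 10 by a common denominator $C$. Each run now releases an integer number of jobs and consumes exactly $C$ units of capacity. Let $H_t$ be the history at which the $t$-th unit is consumed. Then $H_t$ determines $H_1,\dots,H_{t-1}$, and $H_C$ is the whole run. A job belongs to *round* $t$ if $H_t$ is the first of these histories that contains its release.

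*The instance.* Let $D$ be a common denominator of the transition probabilities of the sequence $(H_t)$, including the distribution of $H_1$. Take the complete $D$-ary tree of depth $C$, and label each node of depth $t\ge1$ with a value of $H_t$. Among the children of a node, the labels occur exactly in the proportions of their conditional distribution. Their order is uniformly random and independent for different nodes.

Each node of depth $t\ge1$ owns a block of $LD^{C-t}$ consecutive slots, that is, $L$ slots per leaf below it. The blocks are arranged in time by increasing depth, independently of the labels.

For each leaf $\lambda$ and each job of round $t$ in its run, $L$ copies arrive at time $(t-1)LD^C$. Their feasible set consists of the blocks of depths $t,\dots,C$ on the path to $\lambda$. All windows have length at least $L$. The jobs that arrive before a slot of depth $t$ are determined by the labels of depth at most $t$.

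*The optimum.* Consider a history $H$ that consumes the units $t+1,\dots,t+c$, and a node $v$ of depth $t+c$ with label $H$. Let $\ell$ be the number of leaves below $v$. By property 2 and the exact proportions, precisely $cL\ell$ jobs of these leaves are served at $H$. All of them belong to rounds at most $t+1$.

We split these jobs into $c$ equal groups and assign the groups to the blocks of depths $t+1,\dots,t+c$ on the path to $v$. Doing this for all $H$ and $v$ gives every block exactly $L$ jobs per leaf below it. Hence all slots are filled, and $\mathrm{OPT}=LCD^C$ for every labeling.

*The algorithm.* We bound the contribution of the light leaves by their total number of jobs. In expectation, this is $\mathrm{OPT}\cdot\mathbb E[W\cdot\mathbf 1_{\mathrm{light}}]$, with $W$ as in Lemma 10.

For the heavy leaves, consider a node $v$ of depth $t$ and condition on all labels of depth at most $t$. This determines how the algorithm uses the block of $v$. Every leaf below $v$ is heavy with the same conditional probability $q(v)$, and $\mathbb E[q(v)]=q_0$. So jobs of heavy leaves occupy, in expectation, at most a $q_0$-fraction of each block.

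By property 3, the expected size of the algorithm's matching is at most $V\cdot\mathrm{OPT}$. Some labeling therefore gives a ratio of at most $V$, and Lemma 9 completes the proof. ∎

## 4 Long windows

We return to whole jobs. When windows are long, groups of consecutive slots behave like resources of large capacity, and independent rounding loses little.

**Theorem 12.** *For every $\varepsilon>0$, there are an $L$ and a randomized algorithm for BMT that is $(\Gamma-\varepsilon)$-competitive on instances whose windows have length at least $L$.*

*Proof.* By Lemma 2, it suffices to give a deferred algorithm. Cut time into *days* of $b$ consecutive slots, and let $L>2b$. From the instance $I$, we obtain an instance $I'$ by shrinking each feasible set to the whole days it contains and rounding each arrival time up to a multiple of $b$. All remaining feasible slots still lie after the arrival time.

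For a set $X$ of jobs, let $N(X)$ and $N'(X)$ be the unions of their feasible sets in $I$ and $I'$. Each maximal interval of $N'(X)$ has length at least $L-2b$. Extending these intervals by $b$ on both sides covers $N(X)$. Hence $|N'(X)|\ge(1-2b/L)|N(X)|$. By König's theorem, the optimum on a job set $J$ equals $\min_X(|J\setminus X|+|N(X)|)$, so

$$\mathrm{OPT}(I')\ge(1-2b/L)\,\mathrm{OPT}(I).$$

We run Reserve on $I'$, with parameters that give the ratio $\Gamma-\varepsilon/3$. No job of $I'$ arrives during a day. So the fraction $\xi_{jB}$ of job $j$ that Reserve places on day $B$ is known when that day begins.

Each job draws an independent uniform $U_j\in[0,1)$. It applies for the day $B$ with

$$\sum_{B'<B}\xi_{jB'}\le U_j<\sum_{B'\le B}\xi_{jB'},$$

if there is such a day. Each day serves as many of its applicants as it can.

The number $A$ of applicants for a day is a sum of independent indicators. It has mean $\mu=\sum_j\xi_{jB}\le b$ and variance at most $\mu$. If $\mu\ge b/2$, then

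$$\mathbb E(A-b)^+\le\tfrac12\,\mathbb E|A-\mu|\le\tfrac12\sqrt\mu\le\mu/\sqrt b .$$

If $\mu<b/2$, the inequality $(A-b)^+\le(A-\mu)^2/(4(b-\mu))$ gives $\mathbb E(A-b)^+\le\mu/(2b)\le\mu/\sqrt b$. The competitive ratio is therefore at least

$$(\Gamma-\varepsilon/3)\,(1-b^{-1/2})\,(1-2b/L).$$

Choosing first $b$ and then $L$ large enough proves the theorem. ∎

Corollary 8 and Theorems 11 and 12 together prove Theorem 1. They also settle the long-window limit for whole jobs.

**Corollary 13.** *Let $\gamma_L$ be the optimal randomized competitive ratio for BMT on instances whose windows have length at least $L$. Then $\gamma_L\le\Gamma$ for all $L$, and $\gamma_L\to\Gamma$ as $L\to\infty$.*
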